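# Variance-Aware Sparse Linear Bandits on Every Convex Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit sphere, sparse linear bandits admit regret that scales with the total noise variance $V$ and becomes dimension-free as the noise vanishes. We show that convexity of the action set is enough for such a guarantee, although the rate changes. For an $s$-sparse parameter in $\mathbb R^d$, one algorithm, which knows neither $s$ nor the variances, has regret
$$\widetilde{\mathcal O}\big(\sqrt{sdV}+(sd^2V)^{1/3}+s\big)$$
on every convex action set. We also prove the lower bound $\Omega(\min\{T,\sqrt{sdV}+(d^2V)^{1/3}+s\})$, where $T$ is the horizon. Thus a cube-root regime separates the noiseless and the noisy cases. The algorithm adapts to the geometry as well. For constant $s$ and $1\le p\le2$, it attains the minimax rate $\sqrt{dV}+d^{2/(p+2)}V^{p/(p+2)}+1$ of the $\ell_p$ ball up to logarithms. Finally, when $s$ and the noise levels are known, we obtain the optimal dependence on $d$ and $V$ even if an adversary picks a new convex action set in every round.

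## 1 Introduction

In a sparse linear bandit, an agent picks actions $x_1,\dots,x_T$ from a set $\mathcal X\subset\mathbb R^d$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$, where the hidden vector $\theta^*$ has at most $s$ nonzero entries. Under unit-variance noise, the minimax regret is $\widetilde\Theta(\sqrt{sdT})$ (Abbasi-Yadkori et al., 2012; Lattimore & Szepesvári, 2020). So sparsity alone does not remove the ambient dimension.

Dai, Wang and Du (2023) discovered that sparsity and low noise together can remove it. Write $V=\sum_t\sigma_t^2$ for the total variance. For Gaussian noise and $\mathcal X=\mathbb S^{d-1}$, they proved the bound $\widetilde{\mathcal O}((s^{2.5}+s\sqrt d)\sqrt V+s^3)$. Their method is tied to the sphere. They noted that some assumption is needed, since the action set $\{e_1,\dots,e_d\}$ forces regret $\Omega(d)$ even without noise. They asked for a weaker assumption, for variance-aware lower bounds, and for the right dependence on $s$. To our knowledge, every existing variance-aware bound for general action sets has an additive term of order at least $d$.

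**Motivating Example (The Cross-Polytope).** Let $\mathcal X$ be the $\ell_1$ ball and let $\theta^*=e_i$ for an unknown $i$. The average of $b$ vertices tests $b$ candidates at once, but it dilutes the signal to $1/b$. At noise level $\sigma$, one round can therefore test about $1/\sigma$ candidates, and the search takes $n\approx d\sigma$ rounds. These rounds have total variance $V=n\sigma^2$, so $n\approx(d^2V)^{1/3}$. This cost vanishes with the noise, yet it is much larger than $\sqrt{dV}+1$ when $d^{-2}\ll V\ll d$.

The example relies on vertices that are aligned with the sparsity pattern, which a general convex set does not have. This raises the question:

> ***Does every convex action set admit a variance-aware regret bound that is dimension-free in the noiseless limit, and what is the optimal rate?***

### 1.1 Our Contributions

We answer the first part affirmatively. For the second, we show that the cross-polytope is the hardest convex set as far as $d$ and $V$ are concerned.

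1. **Every convex set.** The algorithm `PoolElim` has regret $\widetilde{\mathcal O}(\sqrt{sdV}+(sd^2V)^{1/3}+s)$ (Theorem 2). It needs no curvature, symmetry or conditioning of $\mathcal X$. It knows neither $s$ nor the variances, and the variances may depend on the chosen actions.
2. **The geometry behind the rate.** The same algorithm does better when the near-optimal parts of $\mathcal X$ have nontrivial Rademacher type. This gives the rates for $\ell_p$ balls, and the cube-root term disappears on the sphere (Corollary 3).
3. **Lower bounds.** Regret $\sqrt{sdV}+(d^2V)^{1/3}+s$ is unavoidable in general, and the exponents for every $\ell_p$ ball with $1\le p\le 2$ are optimal (Theorem 4).
4. **Changing action sets.** For adversarially chosen convex sets, with $s$ and the noise levels known, `PoolUCB` has regret $\widetilde{\mathcal O}(\sqrt{sdV}+(s^2d^2V)^{1/3}+s)$ (Theorem 6).

The bounds in items 1 and 3 agree up to logarithms when $s$ is constant, when $V\ge d/s$, and when $V\le s^2/d^2$. Elsewhere they differ by at most $s^{1/3}$, a gap that we do not close. Our results are statistical, and neither algorithm is computationally efficient.

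### 1.2 Related Work

**Sparse Linear Bandits.** Dimension-free bounds are known under coordinate-wise noise (Carpentier & Munos, 2012), on the hypercube (Lattimore et al., 2015), and for well-conditioned action sets (Hao et al., 2020; Jang et al., 2022). The cross-polytope is badly conditioned: every design on it has smallest eigenvalue at most $1/d$. Jin et al. (2024) obtain $\widetilde{\mathcal O}(s\sqrt{dT})$ for adversarial action sets and unknown $s$.

**Variance-Aware Bandits.** Following Zhou et al. (2021) and Zhang et al. (2021), the rate $\widetilde{\mathcal O}(d\sqrt V+d)$ was reached with known variances by Zhou & Gu (2022) and with unknown variances by Zhao et al. (2023). Pacchiano (2025) and Jia et al. (2024) treat general function classes. Their bounds contain the eluder dimension additively, and Jia et al. prove that this is necessary with finitely many actions, even without noise. Zhao et al. (2026) bound the simple regret through a harmonic mean of the variances, after discarding $\widetilde{\mathcal O}(d)$ rounds. Our interest is in regret far below $d$.

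**Pooling and Sketching.** Pooled tests go back to Dorfman (1943), and Ma et al. (2017) search for sparse signals with averaged measurements. Carpentier & Munos (2012) and Dai et al. (2023) explore with random signs. `PoolElim` uses phased elimination (Lattimore & Szepesvári, 2020), volumetric spanners (Hazan & Karnin, 2016) and CountSketch (Charikar et al., 2002). `PoolUCB` borrows the use of an online predictor from Abbasi-Yadkori et al. (2012), tempered posteriors as in Zhang (2022), and leverage-dependent weights as in Zhou & Gu (2022).

*Table 1: Regret bounds, up to logarithmic factors. The noise assumptions differ between rows.*

| Result | Action sets | Regret | At $V=0$ | Must know |
|---|---|---|---|---|
| Zhao et al. (2023) | any, changing | $d\sqrt V+d$ | $d$ | – |
| Pacchiano (2025), as extended in Jia et al. (2024) | any, changing | $\sqrt{sdV}+sd$ | $sd$ | $s,\sigma_t$ |
| Dai et al. (2023) | sphere | $(s^{2.5}+s\sqrt d)\sqrt V+s^3$ | $s^3$ | – |
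| **Theorem 2** | convex | $\sqrt{sdV}+(sd^2V)^{1/3}+s$ | $s$ | – |
| **Theorem 6** | convex, changing | $\sqrt{sdV}+(s^2d^2V)^{1/3}+s$ | $s$ | $s,\sigma_t$ |
| **Theorem 4** (lower bound) | convex | $\sqrt{sdV}+(d^2V)^{1/3}+s$ | $s$ | |

## 2 Problem Setup

**Notations.** $B_p^d$ is the unit $\ell_p$ ball, and $\|x\|_A^2=x^{\mathsf T}Ax$ for a matrix $A$. A compact convex set $K=-K$ defines the norm $\|z\|_K=\min\{\lambda\ge0:z\in\lambda K\}$ on its span. The $\xi_i$ are independent uniform signs. A *dyadic* number is one of $1,2,4,\dots$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(2dT/\delta)$, where $\delta$ is the failure probability. For bounds in expectation, $\delta=1/T$.

The parameter satisfies $\|\theta^*\|_2\le1$ and $\|\theta^*\|_0\le s$, with $1\le s\le d$. In round $t$, the agent picks $x_t$ from a nonempty compact convex set $\mathcal X_t\subset B_2^d$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$. Define
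$$\operatorname{gap}_t(x)=\max_{x'\in\mathcal X_t}\langle x'-x,\theta^*\rangle,\qquad \mathcal R_T=\sum_{t=1}^T\operatorname{gap}_t(x_t),\qquad V=\sum_{t=1}^T\sigma_t^2,\qquad Q=\sum_{t=1}^T\eta_t^2 .$$
All gaps lie in $[0,2]$. We consider two models. In both, statements about $\eta_t$ are conditional on everything up to and including the choice of $x_t$.

- **Fixed model.** We have $\mathcal X_t=\mathcal X$, and $\eta_t$ is symmetric about zero with variance $\sigma_t^2$. The agent knows neither $s$ nor $\sigma_t$. This covers the Gaussian noise of Dai et al.
- **Changing model.** An adaptive adversary announces $\mathcal X_t$ and $\sigma_t$ at the start of round $t$. The noise is zero-mean and $\sigma_t$-sub-Gaussian, and $s$ is known.

In the fixed model, let $x^*$ be an optimal action, and put
$$\mathcal X(\Delta)=\{x\in\mathcal X:\operatorname{gap}(x)\le\Delta\},\qquad K_\Delta=\mathcal X(\Delta)-\mathcal X(\Delta).$$
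The following constant measures how much pooling dilutes a signal.

**Definition 1 (Cap Type).** For $p\in[1,2]$, let $\kappa_p$ be the smallest $\kappa\ge1$ such that
$$\mathbb E\Big\|\sum_{i=1}^b\xi_iz_i\Big\|_{K_\Delta}\le\kappa\, b^{1/p}\qquad\text{for all }\Delta>0,\ b\ge1,\ z_1,\dots,z_b\in K_\Delta .$$

By the triangle inequality, $\kappa_1=1$ for every convex set.

## 3 Framework and Analysis

Let $m$ be the dyadic number in $[2d,4d)$. Put $\ell=1+\log_2m$, $J=1+\lceil\log_2T\rceil$ and $L=\lceil c_1\log(2dT/\delta)\rceil$, where $c_1$ is a large absolute constant.

---

**Algorithm 1: `PoolElim`.** Start with $C_0=\mathcal X$. For $j=0,\dots,J-1$:

1. Set $\Delta=\Delta_j=2^{1-j}$, $\varepsilon=\Delta/10$ and $K=C_j-C_j$.
2. Using Lemma 16, choose $U\in\mathbb R^{m\times d}$ with rows in $K$ such that
$$|\langle z,\theta\rangle|\le\|U\theta\|_2\qquad\text{for all }z\in K,\ \theta\in\mathbb R^d.\tag{1}$$
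3. Start a thread Estimate$(k,n)$ for every dyadic pair $k\le n\le m$. Give the unfinished threads one round each in turn, until one of them returns a vector $\hat y$. If all of them quit, play arbitrarily until round $T$.
4. Take $\hat\theta\in\arg\min_\theta\|U\theta-\hat y\|_2$ and set
$$C_{j+1}=\Big\{x\in\mathcal X:\langle x,\hat\theta\rangle\ge\max_{x'\in C_j}\langle x',\hat\theta\rangle-\tfrac38\Delta\Big\}.$$

In any remaining rounds, play a point of $C_J$.

---

The threads estimate $y^*=U\theta^*$ through pooled queries. A *$w$-pool* is a vector $g\in\{0,\pm1\}^m$ with independent entries, each equal to $+1$ and to $-1$ with probability $1/(2w)$. Let $\rho_0=\varepsilon/(100\ell)$. Let $\mathcal N_k$ be a smallest Euclidean net, of radius $\rho_0/(4m\sqrt\ell)$, of the set
$$\{U\theta:\|\theta\|_0\le k,\ \|U\theta\|_2\le\sqrt m\,\Delta\}.$$
This set is a union of at most $d^k$ balls of dimension at most $k$, so
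$$|\mathcal N_k|\le d^k\big(1+8000(m\ell)^{3/2}\big)^k\le e^{kL}.\tag{2}$$

---

**Algorithm 2: The subroutines.**

**Measure$(x,\tau)$.** Play $x$ until the $N$ observations of this call, with mean $\bar r$, satisfy $N\ge8L$ and $10L\sum_i(r_i-\bar r)^2\le N^2\tau^2$. Return $\bar r$.

**Query$(g,\tau)$.** Let $\lambda=\lambda(g)=\max\{1,\|U^{\mathsf T}g\|_K\}$, and write $U^{\mathsf T}g=\lambda(x-x')$ with $x,x'\in C_j$. Return $\lambda\,[\text{Measure}(x,\frac{\tau}{2\lambda})-\text{Measure}(x',\frac{\tau}{2\lambda})]$.

**Battery$(k,n,\rho,R)$.** For each dyadic $h\in[k,m]$, put $w_h=\max\{n,h\}$ and $a_h=\rho/\sqrt{h\ell}$. Draw $4Rw_h/h$ independent $w_h$-pools $g$, and call Query$(g,a_h/4)$ on each. A vector $y$ *passes* if every answer is within the corresponding $a_h/2$ of $\langle g,y\rangle$.

**Estimate$(k,n)$.** Each step draws fresh randomness when it begins.

1. *Fit.* Run Battery$(k,n,\rho_0,2kL)$. Pick any $\bar y\in\mathcal N_k$ that passes, and quit if there is none.
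2. *Repair.* Do the following $8L$ times. Give each coordinate an independent uniform sign and an independent uniform bucket among $8n$ buckets. For the signed indicator $g$ of each bucket, compute $q=\text{Query}(g,\rho_0/\sqrt k)-\langle g,\bar y\rangle$, and record $g_iq$ for every $i$ in that bucket.

   Let $\tilde v_i$ be a median of the values recorded for $i$. Let $\hat v_i$ be the number closest to $0$ among those within $2\rho_0/\sqrt k$ of $\tilde v_i$. Set $\hat y=\bar y+\hat v$.
3. *Verify.* Run Battery$(1,n,\varepsilon,2)$ independently $8L$ times. Return $\hat y$ if it passes at least half of them, and quit otherwise.

---

### 3.1 Main Difficulties and Technical Overview

On the sphere, a near-optimal action can be perturbed cheaply in any undiscovered coordinate. A general convex set may allow almost no movement along coordinate directions. We therefore work in the coordinates $y=U\theta$, which are built from the surviving actions. By (1), Euclidean accuracy in these coordinates is enough to eliminate actions. The vector $y^*$ need not be sparse, but by (2) it lies in a set of entropy $\widetilde{\mathcal O}(s)$.

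Reading all $m$ coordinates would already cost regret of order $d$, so we use about $n\ll d$ pools of size about $d/n$. This creates a second difficulty. A candidate that is wrong in a single coordinate is caught by a given pool with probability only about $1/n$, which is too small for a union bound over the net. We therefore split the task in two. The Fit step removes the candidates whose error is spread over many coordinates, and for these the union bound works. The remaining error is concentrated on few coordinates. The Repair step recovers it by CountSketch, which only has to succeed on this one vector.

The last difficulty is that the best choice of $(k,n)$ depends on the unknown $s$ and $V$. Checking one candidate needs no union bound, so its cost does not grow with $s$. We can thus race all choices and accept the first verified answer.

### 3.2 Analysis of the Framework

**Theorem 2.** *In the fixed model, with probability at least $1-\delta$, `PoolElim` satisfies*
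$$\mathcal R_T=\widetilde{\mathcal O}\Big(\kappa_p\,(d/n)^{\frac1p-\frac12}\sqrt{sdQ}+n\Big)\tag{3}$$
*simultaneously for all $p\in[1,2]$ and all real $n\in[s,d]$. Consequently,*
$$\mathcal R_T=\widetilde{\mathcal O}\Big(\kappa_p\sqrt{sdQ}+d^{\frac2{p+2}}(\kappa_p^2\,sQ)^{\frac p{p+2}}+s\Big).\tag{4}$$
*In particular, on every convex action set,*
$$\mathcal R_T=\widetilde{\mathcal O}\big(\sqrt{sdQ}+(sd^2Q)^{1/3}+s\big).$$
*For Gaussian noise, $Q$ may be replaced by $V$. For any symmetric noise, the bounds hold for $\mathbb E\mathcal R_T$ with $Q$ replaced by $\mathbb EV$.*

**Remark.** The proof uses the norm assumptions only through $\operatorname{gap}\le2$. No condition number appears, even inside a logarithm.

*Proof Sketch.* A thread with $k\approx s$ makes $\widetilde{\mathcal O}(n)$ queries. The most expensive ones ask for precision about $\Delta/\sqrt s$ on pools with $\lambda(g)\lesssim\kappa_p(d/n)^{1/p}$. A query of precision $\tau$ that meets noise energy $Q'$ takes $\widetilde{\mathcal O}(1+\lambda(g)\sqrt{Q'}/\tau)$ rounds. By Cauchy–Schwarz, a phase lasts $\widetilde{\mathcal O}(n+\kappa_p(d/n)^{1/p}\sqrt{snQ}/\Delta)$ rounds, and each of them has regret at most $\Delta$. Appendix C gives the full proof. ∎

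## 4 Applications and Limits of the Framework

### 4.1 The $\ell_p$ Balls and the Sphere

**Corollary 3.** *For $\mathcal X=B_p^d$ with $p\in[1,2]$, we have $\kappa_p\le1+s^{1-1/p}$. Hence, for constant $s$ and Gaussian noise, with probability at least $1-\delta$,*
$$\mathcal R_T=\widetilde{\mathcal O}\big(\sqrt{dV}+d^{2/(p+2)}V^{p/(p+2)}+1\big).$$
*For $\mathcal X=B_2^d$, we have $\kappa_2\le2$, so the regret is $\widetilde{\mathcal O}(\sqrt{sdV}+s)$ for every $s$. For $d\ge2$, the latter bound is also attainable on $\mathbb S^{d-1}$.*

The proof is in Appendix D. The square-root form of the bound of Dai et al. thus reflects the fact that Euclidean caps have type 2.

### 4.2 Variance-Aware Lower Bounds

**Theorem 4.** *Let $d\ge16s$ and $0\le V\le T$. In each case below, there are deterministic variances $\sigma_t^2\le1$ with sum at most $V$ such that, under independent Gaussian noise, every algorithm has the stated expected regret for some $s$-sparse $\theta^*\in B_2^d$. This holds even if $s$ and all variances are known.*

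*(a) On some fixed convex set, the regret is $\Omega\big(\min\{T,\ \sqrt{sdV}+(d^2V)^{1/3}+s\}\big)$.*

*(b) On $B_p^d$ with $p\in[1,2]$ and $s=1$, the regret is $\Omega\big(\min\{T,\ \sqrt{dV}+d^{2/(p+2)}V^{p/(p+2)}+1\}\big)$.*

**Remark.** Dai et al. describe an algorithm by the two coefficients in a guarantee $f_1\sqrt V+f_0$. Consider $B_1^d$ with $s=1$ and $T\ge d$, and let $1\le f_0\le cd$ for a small constant $c$. Part (b), with $V$ a large constant times $f_0^3/d^2$, forces $f_1^2f_0=\Omega(d^2)$. So no guarantee of this form is both dimension-free at $V=0$ and optimal for large $V$. By (3), `PoolElim` attains every point of this trade-off at once, up to logarithms.

The symmetry of the noise in Theorem 2 cannot be weakened to zero mean.

**Proposition 5.** *Let $\mathcal X=B_1^d$, $s=1$, $d\ge4$ and $T\ge d/4$. For every algorithm, there is an instance with conditionally zero-mean noise, $|\eta_t|\le1$ and $\mathbb EV\le1$, on which $\mathbb E\mathcal R_T=\Omega(d)$.*

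Both results are proved in Appendix E.

### 4.3 Adversarially Changing Action Sets

When the action set changes, a query cannot be repeated, so the pool must be formed within one round. `PoolUCB` runs an optimistic algorithm for several virtual steps. Each virtual action receives just enough mass to double the determinant of a design matrix. The agent then plays one randomly reweighted average of these actions.

One observation can miss a large prediction error, and then the design matrix overstates what has been learned. We keep $\widetilde{\mathcal O}(s)$ design matrices, so that most of them remain reliable.

Let $\alpha=1/(dT)$ and $\bar\sigma_t=\max\{\sigma_t,\alpha\}$. Let $\Theta\subset B_2^d$ be an $(\alpha/\sqrt T)$-net of the $s$-sparse vectors of $B_2^d$, with $\log|\Theta|=\widetilde{\mathcal O}(s)$. Put $c_0=10^{-4}$, $H=c_0^{-1}\log(2T^2|\Theta|)$ and $M=\lceil16H\rceil$.

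---

**Algorithm 3: `PoolUCB`.** Initialize $A_1=\dots=A_M=I/4$. In round $t$:

1. On $\Theta$, form the distribution $\nu_t(\theta)\propto\exp\big(-\sum_{t'<t}(r_{t'}-\langle x_{t'},\theta\rangle)^2/(4\bar\sigma_{t'}^2)\big)$. Let $\hat\mu_t(u)$ be the smallest median of $\langle u,\theta\rangle$ under $\nu_t$.
2. Draw $j$ uniformly from $\{1,\dots,M\}$.
3. For $i=1,2,\dots$, until $\sum_i\lambda_i=1$, set
$$u_i\in\arg\max_{u\in\mathcal X_t}\big\{\hat\mu_t(u)+2\|u\|_{A_j^{-1}}\big\},\qquad \lambda_i=\min\Big\{1-\sum_{i'<i}\lambda_{i'},\ \frac{\bar\sigma_t}{\|u_i\|_{A_j^{-1}}}\Big\},$$
and then update $A_j\leftarrow A_j+\lambda_i^2u_iu_i^{\mathsf T}/\bar\sigma_t^2$.
4. Draw fresh signs $\xi_i$, and play $x_t=\sum_i(3+\xi_i)\lambda_iu_i\big/\sum_i(3+\xi_i)\lambda_i$.

---

**Theorem 6.** *In the changing model, `PoolUCB` satisfies*
$$\mathbb E\mathcal R_T=\widetilde{\mathcal O}\big(\sqrt{sd\,\mathbb EV}+(s^2d^2\,\mathbb EV)^{1/3}+s\big).$$

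*Proof Sketch.* Suppose round $t$ has $N_t+1$ virtual steps. All but the last double a determinant, so $\sum_tN_t=\widetilde{\mathcal O}(sd)$. Up to a constant, these steps cost $\min\{1,\bar\sigma_tN_t\}\le(\bar\sigma_tN_t)^{2/3}$ in round $t$, and Hölder's inequality gives the cube-root term. The last steps and the prediction errors give the other two terms. Appendix F gives the full proof. ∎

## 5 Conclusion

Convexity suffices for sparse linear bandits to become dimension-free as the noise vanishes. For constant sparsity, the minimax regret over convex action sets is $\widetilde\Theta(\min\{T,\sqrt{dV}+(d^2V)^{1/3}+1\})$. This rate holds for a fixed set with unknown variances, and for changing sets with known variances. Appendix A lists what remains open.

# Supplementary Materials

## A Future Directions

We do not know whether the cube-root term must depend on $s$, or whether Theorem 6 survives when the variances are hidden. It is also open which convex sets allow these rates in polynomial time. Both algorithms enumerate a net of sparse vectors and solve non-concave maximization problems over the action set.

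## B Concentration Inequalities

**Lemma 7 (Measurements).** *Consider the fixed model.*

*(a) A call Measure$(x,\tau)$, finished or not, uses at most $8L+\sqrt{10LQ'}/\tau$ rounds, where $Q'$ is the sum of $\eta_t^2$ over its rounds.*

*(b) With probability at least $1-4T^2e^{-L}$, every finished call returns $\langle x,\theta^*\rangle$ to within $\tau$. On this event, every finished Query$(g,\tau)$ returns $\langle g,y^*\rangle$ to within $\tau$.*

*Proof.* Write $\mu=\langle x,\theta^*\rangle$ and $\hat Q=\sum_i(r_i-\bar r)^2$. After $N$ observations,
$$Q'=\hat Q+N(\bar r-\mu)^2 .$$

(a) A call that uses $N$ rounds did not stop after $N-1$. Since $\hat Q\le Q'$, either $N\le8L$ or $(N-1)^2\tau^2<10LQ'$.

(b) Fix a starting round and a length $N\ge8L$. The rounds that belong to the call started then are chosen predictably. For symmetric $\eta$ and any real $\zeta$,
$$\mathbb E\,e^{\zeta\eta-\zeta^2\eta^2/2}=\mathbb E\big[\cosh(\zeta\eta)\,e^{-\zeta^2\eta^2/2}\big]\le1 .$$
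So the product of these factors over the call is a supermartingale, as in de la Peña (1999). Apply Markov's inequality with $\zeta=\pm2L/(N\tau)$. Outside an event of probability $2e^{-L}$, if the call reaches length $N$, then
$$N|\bar r-\mu|\le\frac{LQ'}{N\tau}+\frac{N\tau}2.\tag{5}$$

Each of $\eta_t\ge0$ and $\eta_t\le0$ has conditional probability at least $1/2$. By Azuma–Hoeffding, outside an event of probability $2e^{-N/8}\le2e^{-L}$, each occurs at least $N/4$ times. Then at least $N/4$ observations satisfy $|r_i-\bar r|\ge|\mu-\bar r|$. Hence $\hat Q\ge N(\bar r-\mu)^2/4$, and so $Q'\le5\hat Q$.

If the call stops at length $N$, it follows that $Q'\le N^2\tau^2/(2L)$, and (5) gives $|\bar r-\mu|\le\tau$. A union bound over starting rounds and lengths finishes the proof. ∎

The next lemma applies in any phase that satisfies the invariant
$$\mathcal X(\Delta_j/2)\subset C_j\subset\mathcal X(\Delta_j).\tag{6}$$

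**Lemma 8 (Dilution).** *Assume (6), and let $g$ be a $w$-pool with $1\le w\le8m$. With probability at least $1-2e^{-L}$, for all $p\in[1,2]$,*
$$\lambda(g)\le\Gamma_p\,(m/w)^{1/p},\qquad\text{where }\Gamma_p=40\kappa_pL^{3/2}.$$

*Proof.* Convexity gives $\frac12(x^*+\mathcal X(\Delta))\subset\mathcal X(\Delta/2)$. With (6), this yields $\frac12K_\Delta\subset K\subset K_\Delta$.

The support size $b$ of $g$ satisfies $\mathbb Ee^b\le e^{2m/w}$. So $b\le2m/w+L\le10Lm/w$, except with probability $e^{-L}$.

Condition on the support. Definition 1 gives $\mathbb E\|U^{\mathsf T}g\|_K\le2\kappa_pb^{1/p}$. Flipping one sign changes this norm by at most $2$. By McDiarmid's inequality, the norm exceeds its mean by more than $\sqrt{2bL}$ with probability at most $e^{-L}$.

Neither exceptional event depends on $p$. Outside them, $\lambda(g)\le(2\kappa_p+\sqrt{2L})(10Lm/w)^{1/p}$, which implies the claim. ∎

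## C Omitted Proof in Section 3.2 (Analysis of the Framework)

### C.1 Proof of Main Theorem

Let $\mathcal G$ be the event in Lemma 7(b). The next two lemmas concern one thread in a phase that satisfies (6). They are proved in Sections C.2 and C.3.

**Lemma 9 (Correctness).** *Outside an event of probability $(m+2)e^{-L}$, the following holds on $\mathcal G$. Any vector returned by Estimate$(k,n)$ satisfies $\|\hat y-y^*\|_2\le\varepsilon$. If $k\ge s$, the thread does not quit.*

**Lemma 10 (Duration).** *Outside an event of probability $\mathcal O(L\ell m)e^{-L}$, for all $p\in[1,2]$, the number of rounds used by Estimate$(k,n)$ is*
$$\widetilde{\mathcal O}\Big(n+\kappa_p(m/n)^{\frac1p-\frac12}\sqrt{kmQ}\,/\,\Delta\Big).$$

*Proof of Theorem 2.* There are at most $J\ell^2$ threads. Intersect $\mathcal G$ with the conclusions of Lemmas 9 and 10 for all threads in phases that satisfy (6). For large $c_1$, this event has probability at least $1-\delta$. We work on it from now on.

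We prove (6) by induction. It holds for $j=0$ because $\Delta_0=2$. Suppose that it holds in phase $j$, and that this phase ends. The vector $U\hat\theta$ is the projection of $\hat y$ onto a subspace containing $y^*$, so $\|U(\hat\theta-\theta^*)\|_2\le\varepsilon$. By (1) and $x^*\in C_j$,
$$\Big|\max_{x'\in C_j}\langle x'-x,\hat\theta\rangle-\operatorname{gap}(x)\Big|\le\frac{\Delta}{10}\qquad\text{for all }x\in C_j .$$
Every action of gap at most $\Delta/2$ lies in $C_j$. Since $\frac14+\frac1{10}\le\frac38$, the set $C_{j+1}$ contains $\mathcal X(\Delta/4)$. Since $\frac12-\frac1{10}>\frac38$, it contains no action of gap exactly $\Delta/2$. It is convex and contains $x^*$, so it contains no action of larger gap either. This proves (6) for $j+1$.

Fix a real $n\in[s,d]$. Round $s$ and $n$ up to dyadic numbers $k\le n'\le m$. The thread Estimate$(k,n')$ never quits, so a phase lasts at most $\ell^2$ times one plus the duration of that thread. Each round of phase $j$ has regret at most $\Delta_j\le2$. By Lemma 10, the regret of each phase is bounded by the right side of (3). There are $J$ phases, and the rounds after them contribute at most $T\Delta_J\le1$. This proves (3).

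The first term of (3) is nonincreasing in $n$, and it equals $n$ at $n_*=d^{2/(p+2)}(\kappa_p^2sQ)^{p/(p+2)}$. Choosing the point of $[s,d]$ nearest to $n_*$ gives (4). Taking $p=1$ gives the bound for every convex set.

For Gaussian noise, a union bound over rounds gives $Q\le2V\log(2T/\delta)$ with probability at least $1-\delta$, and we rescale $\delta$. For general symmetric noise, take $\delta=1/T$ and use $\mathbb EQ=\mathbb EV$ together with Jensen's inequality. ∎

### C.2 Correctness of a Thread

For $v\in\mathbb R^m$, let $v_{(1)}\ge\dots\ge v_{(m)}$ be the sorted absolute values of its entries. Define $\operatorname{tail}_k(v)=(\sum_{i\ge k}v_{(i)}^2)^{1/2}$, so that $\operatorname{tail}_1(v)=\|v\|_2$.

Say that a battery *exposes* $y$ if one of its pools has $|\langle g,y^*-y\rangle|>a_h$. Say that it *clears* $y$ if all its pools have $|\langle g,y^*-y\rangle|\le a_h/4$. These notions do not involve the answers. On $\mathcal G$, an exposed vector does not pass, and a cleared vector does.

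**Lemma 11.** *Let $y$ be fixed before Battery$(k,n,\rho,R)$ is drawn, and let $v=y^*-y$.*

*(a) If $\operatorname{tail}_k(v)>\rho$, then $y$ is exposed with probability at least $1-e^{-R}$.*

*(b) The vector $y$ is cleared with probability at least $1-64R\ell^2\|v\|_2^2/\rho^2$.*

*Proof.* (a) We have $\operatorname{tail}_k(v)^2\le\sum_hh\,v_{(h)}^2$, where the sum runs over the at most $\ell$ dyadic $h\in[k,m]$. So $v_{(h)}>a_h$ for some $h$.

A $w_h$-pool contains one of the $h$ largest coordinates with probability at least $1-e^{-h/w_h}\ge h/(2w_h)$. Fix such a coordinate, and condition on the support and on all other signs. At least one of its two signs gives $|\langle g,v\rangle|>a_h$. So each of the $4Rw_h/h$ pools at this scale exposes $y$ with probability at least $h/(4w_h)$, independently of the others.

(b) A $w_h$-pool has $\mathbb E\langle g,v\rangle^2=\|v\|_2^2/w_h$. By Chebyshev's inequality and a union bound, the failure probability is at most
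$$\sum_h\frac{4Rw_h}h\cdot\frac{\|v\|_2^2}{w_h}\cdot\frac{16h\ell}{\rho^2}\le\frac{64R\ell^2\|v\|_2^2}{\rho^2}.\qquad∎$$

*Proof of Lemma 9.* We first analyze Fit and Repair when $k\ge s$, and then Verify for every $k$.

*Fit.* By (6), $\|y^*\|_\infty\le\Delta$. So some $y\in\mathcal N_k$ lies within $\rho_0/(4m\sqrt\ell)$ of $y^*$. Every pool has $\|g\|_2\le\sqrt m$, so this $y$ is always cleared, and the thread does not quit here.

By (2) and Lemma 11(a), every net point $y$ with $\operatorname{tail}_k(y^*-y)>\rho_0$ is exposed, except with probability $e^{kL}e^{-2kL}\le e^{-L}$. Therefore $v=y^*-\bar y$ satisfies $\operatorname{tail}_k(v)\le\rho_0$.

*Repair.* Fix a coordinate $i$ and one repetition, and let $g$ describe the bucket of $i$. With probability at least $1-k/(8n)\ge7/8$, this bucket contains none of the $k-1$ largest coordinates of $v$, apart from possibly $i$. The signed sum of the tail coordinates other than $i$ in this bucket has second moment at most $\rho_0^2/(8n)$. So its absolute value exceeds $\rho_0/\sqrt k$ with probability at most $1/8$. Thus
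$$|g_i\langle g,v\rangle-v_i|\le\rho_0/\sqrt k\qquad\text{with probability at least }3/4 .$$
By Hoeffding's inequality, except with probability $me^{-L}$, this holds for every $i$ in more than half of the repetitions. Adding the query error gives $|\tilde v_i-v_i|\le2\rho_0/\sqrt k$ for all $i$.

It follows that $\hat v_i$ lies between $0$ and $v_i$, and that $|\hat v_i-v_i|\le\min\{4\rho_0/\sqrt k,|v_i|\}$. Use the first bound on the $k-1$ largest coordinates and the second on the rest:
$$\|\hat y-y^*\|_2^2\le16\rho_0^2+\operatorname{tail}_k(v)^2\le17\rho_0^2.\tag{7}$$

*Verify.* Condition on $\hat y$. If $\|\hat y-y^*\|_2>\varepsilon$, each battery exposes $\hat y$ with probability at least $1-e^{-2}>3/4$, by Lemma 11(a). If (7) holds, each battery clears $\hat y$ with probability at least $1-128\cdot17/10^4>3/4$, by Lemma 11(b). In either case, Hoeffding's inequality shows that more than half of the batteries do so, except with probability $e^{-L}$. The thread then quits in the first case and returns $\hat y$ in the second. ∎

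### C.3 Duration of a Thread

*Proof of Lemma 10.* A battery makes $\sum_h4Rw_h/h\le4R\ell n/k$ queries. So the thread makes $N_q=\mathcal O(L\ell n)$ queries in all. Each queried vector is a $w$-pool with $w\le8m$; in the Repair step, $w=8n$. We may therefore assume that Lemma 8 holds for all of them.

Define the *load* of a set of queries as $\sum\lambda(g)^2/\tau^2$, and put $\Psi=\Gamma_p^2\,m\,(m/n)^{2/p-1}$. Since $w_h\ge n$ and $2/p\ge1$, the load of a battery is at most
$$\sum_h\frac{4Rw_h}h\cdot\Gamma_p^2\Big(\frac m{w_h}\Big)^{2/p}\cdot\frac{16h\ell}{\rho^2}\le\frac{64R\ell^2\Psi}{\rho^2}.$$
The load of the Repair step is at most $64Ln\,\Gamma_p^2(m/n)^{2/p}k/\rho_0^2=64Lk\Psi/\rho_0^2$. Hence the total load is $W=\widetilde{\mathcal O}(k\Psi/\Delta^2)$.

Each query consists of two measurements of precision $\tau/(2\lambda(g))$, and different measurements use disjoint rounds. By Lemma 7(a) and Cauchy–Schwarz, the thread uses at most $16LN_q+\sqrt{80LQW}$ rounds. This is the claimed bound. ∎

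## D Omitted Proof in Section 4.1 (Balls and the Sphere)

*Proof of Corollary 3.* For $B_p^d$, let $F$ be an $s$-dimensional coordinate subspace containing $\theta^*$. For $B_2^d$, we may instead let $F$ be a line containing $\theta^*$. Let $P$ be the orthogonal projection onto $F$, and let $P^\perp=I-P$. In both cases $\|x\|_p^p=\|Px\|_p^p+\|P^\perp x\|_p^p$, and the gap of $x$ depends only on $Px$.

Put $\varrho=\max_{x\in\mathcal X(\Delta)}\|P^\perp x\|_p$. A point $x\in\mathcal X(\Delta)$ stays in $\mathcal X(\Delta)$ if $P^\perp x$ is replaced by any vector of $F^\perp$ of no larger $\ell_p$ norm. Therefore
$$PK_\Delta\subset K_\Delta,\qquad P^\perp K_\Delta\subset2\varrho B_p^d\cap F^\perp\subset K_\Delta .$$

Let $z_1,\dots,z_b\in K_\Delta$. Since $\mathbb E\|\sum_i\xi_iv_i\|_p^p\le\sum_i\|v_i\|_p^p$ for any vectors $v_i$ and $p\le2$, we get $\mathbb E\|\sum_i\xi_iP^\perp z_i\|_{K_\Delta}\le b^{1/p}$. On $F$, John's theorem makes $\|\cdot\|_{K_\Delta}$ Euclidean up to a factor $\sqrt{\dim F}$. Hence
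$$\mathbb E\Big\|\sum_i\xi_iPz_i\Big\|_{K_\Delta}\le\min\{b,\sqrt{b\dim F}\}\le(\dim F)^{1-1/p}\,b^{1/p}.$$
So $\kappa_p\le1+(\dim F)^{1-1/p}$, and (4) gives both bounds for balls.

For the sphere, run `PoolElim` on $B_2^d$. Each $C_j$ is the ball or its intersection with one halfspace. Since $d\ge2$, every $x\in C_j$ lies on a chord whose endpoints belong to $C_j\cap\mathbb S^{d-1}$: take the chord parallel to the bounding hyperplane, if there is one. Replace Measure$(x,\tau)$ by measurements of both endpoints at precision $\tau$, and interpolate. This preserves the accuracy and changes the bounds by a constant factor. After the last phase, play a point of $C_J\cap\mathbb S^{d-1}$. ∎

## E Omitted Proofs in Section 4.2 (Lower Bounds)

We use a stopped version of the change-of-measure argument of Auer et al. (2002). Stopping prevents one very informative action from dominating the divergence.

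**Lemma 12.** *Let $q\ge16$, $N\ge1$, $p\in[1,2]$, $\Delta>0$ and $\beta=\min\{4N/q,(4N/q)^{2/p}\}$. Consider the action set $B_p^q$ with parameter $\Delta e_i$, where $i$ is uniform. Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma^2\ge4\Delta^2\beta$. Then every algorithm has expected regret at least $\Delta N/4$ in $N$ rounds.*

*Proof.* Let $Z_i=\sum_{t\le N}x_{t,i}^2$. We have $\sum_iZ_i\le N$ and $\sum_iZ_i^{p/2}\le\sum_t\|x_t\|_p^p\le N$. So at most $q/4$ indices satisfy $Z_i>\beta$. If $\mathbb P_0$ is the law under parameter $0$, the average of $\mathbb P_0(Z_i>\beta)$ over $i$ is therefore at most $1/4$.

Let $\mathbb P_i$ be the law under $\Delta e_i$. Let $\mathbb P_i'$ be the law when the mean feedback is $\Delta x_{t,i}$ as long as $\sum_{t'\le t}x_{t',i}^2\le\beta$, and is $0$ afterwards. The two processes agree until the action that crosses the threshold has been chosen, so $\mathbb P_i(Z_i>\beta)=\mathbb P_i'(Z_i>\beta)$. The chain rule gives
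$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le\frac{\Delta^2\beta}{2\sigma^2}\le\frac18 .$$
By Pinsker's inequality, $\mathbb P_i(Z_i>\beta)\le\mathbb P_0(Z_i>\beta)+1/4$.

So, with probability at least $1/2$, the true index satisfies $Z_i\le\beta\le N/4$. In that case $\sum_tx_{t,i}\le\sqrt{NZ_i}\le N/2$, and the regret is at least $\Delta N/2$. ∎

*Proof of Theorem 4.* It suffices to obtain each term separately, truncated at $T$.

*The square-root term.* Assume $V>0$. Put $q=\lfloor d/s\rfloor$, $\sigma_t^2=V/T$ and $\Delta=\min\{1/s,\sqrt{qV}/(4T)\}$. Take
$$\mathcal X=s^{-1/2}(B_p^q)^s,\qquad\theta^*=\sqrt s\,\Delta\,(e_{i_1},\dots,e_{i_s}),$$
padded with zeros, where the indices are independent and uniform. Both lie in $B_2^d$.

The regret is a sum over the $s$ blocks. Given the indices of the other blocks, their contribution to the feedback can be simulated. So each block is an instance of Lemma 12 with $N=T$, and the noise condition holds because $4\Delta^2\cdot4T/q\le V/T$. The expected regret is at least $s\Delta T/4=\Omega(\min\{T,\sqrt{sdV}\})$. For $s=1$, the action set is $B_p^d$.

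*The constant term.* On $B_p^d$, a uniform choice of $\theta^*\in\{\pm e_1\}$ gives expected regret $1$ in the first round.

For general $s$, take $\mathcal X=B_2^d$ and no noise, and draw $\theta^*$ uniformly from the unit sphere of the first $s$ coordinates. Revealing extra information if necessary, we may assume that each round reveals the component of $\theta^*$ along one new orthogonal direction in $\mathbb R^s$. Given the past, the unrevealed part is uniform on a sphere in the orthogonal complement. By induction, the part revealed after $t\le s$ rounds has expected squared norm $t/s$. This part is the posterior mean, so the next expected reward is at most $\sqrt{t/s}$. Each of the first $\min\{T,\lceil s/4\rceil\}$ rounds therefore has expected regret at least $1/2$.

*The intermediate term.* Let $G=d^{2/(p+2)}V^{p/(p+2)}$. If $V\ge d$, then $G\le\sqrt{dV}$. If $G<16$, the constant term suffices. Otherwise $16\le G\le d$, and we put $N=\lfloor\min\{T,G/16\}\rfloor$.

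Use variance $\sigma^2=4(4N/d)^{2/p}\le1$ in the first $N$ rounds, and no noise afterwards. The total variance is
$$(4N)^{1+2/p}d^{-2/p}\le G^{1+2/p}d^{-2/p}=V.$$
Lemma 12 with $q=d$ and $\Delta=1$ gives regret at least $N/4$ on $B_p^d$. This completes (b), and the case $p=1$ completes (a). ∎

*Proof of Proposition 5.* Let $\theta^*=e_i$ with $i$ uniform. Until a nonzero feedback has occurred, let $r_t=\operatorname{sign}(x_{t,i})$ with probability $|x_{t,i}|$, and $r_t=0$ otherwise. Afterwards, give noiseless feedback. In each noisy round, the conditional variance is at most the conditional probability that this round ends the noisy period. Hence $\mathbb EV\le1$ for every $i$.

Let $N=\lfloor d/4\rfloor$. Fix the algorithm's randomness, and let $x_t^0$ be its actions under all-zero feedback. A nonzero feedback occurs in the first $N$ rounds with probability at most $\frac1d\sum_{t\le N}\|x_t^0\|_1\le\frac14$. Since $|r_t|\le1$, the expected total reward of these rounds is at most $N/4$. So the expected regret is at least $3N/4$. ∎

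## F Omitted Proof in Section 4.3 (Analysis of `PoolUCB`)

### F.1 Proof of Main Theorem

The function $\hat\mu_t$ is Lipschitz, so the maxima in Algorithm 3 exist. Let round $t$ have $N_t+1$ virtual steps, and let $A_{(i)}$ be the selected matrix just before step $i$. The *leverage* $\lambda_i\|u_i\|_{A_{(i)}^{-1}}/\bar\sigma_t$ equals $1$ in every step except possibly the last. Call its last value $\omega_t\in[0,1]$. For $\theta\in\Theta$, define
$$a_i(\theta)=\frac{\lambda_i\langle u_i,\theta-\theta^*\rangle}{\bar\sigma_t},\qquad S_t(\theta)=\sum_ia_i(\theta)^2,\qquad\phi_t=\min\{S_t,1\},\qquad\Phi_t=\sum_{t'<t}\phi_{t'}.$$
Finally, put
$$I_t=\mathbb E_{\nu_t}\phi_t,\qquad Y_t=\min\{1,\bar\sigma_tN_t\}+\bar\sigma_t\big(\omega_t+\sqrt{I_t}\big)+I_t .$$
The following three lemmas are proved in Sections F.2 and F.3.

**Lemma 13 (Potential).** *Every round terminates, and $\sum_t(N_t+\omega_t^2)\le D$, where $D=Md\log_2(1+4T/\alpha^2)=\widetilde{\mathcal O}(sd)$.*

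**Lemma 14 (Information).** *We have $\mathbb E\sum_tI_t\le H$. Moreover, for each $t$, the event $\mathcal E_t=\{\mathbb E_{\nu_t}\Phi_t\le H\}$ has probability at least $1-2/T$.*

**Lemma 15 (Single-Round Regret).** *For each $t$, $\mathbb E\operatorname{gap}_t(x_t)\le48\,\mathbb EY_t+8/T$.*

*Proof of Theorem 6.* Let $\bar V=\sum_t\bar\sigma_t^2\le V+d^{-2}$. By Hölder's inequality and Lemma 13,
$$\sum_t\min\{1,\bar\sigma_tN_t\}\le\sum_t(\bar\sigma_tN_t)^{2/3}\le\bar V^{1/3}D^{2/3}.$$
Apply Cauchy–Schwarz to the two middle terms of $Y_t$, and then use Jensen's inequality and Lemma 14:
$$\mathbb E\sum_tY_t\le(D^2\,\mathbb E\bar V)^{1/3}+\sqrt{D\,\mathbb E\bar V}+\sqrt{H\,\mathbb E\bar V}+H .$$
The extra $d^{-2}$ in $\bar V$ contributes $\widetilde{\mathcal O}(s)$. Lemma 15 completes the proof. ∎

### F.2 The Two Potentials

*Proof of Lemma 13.* A step of leverage $\omega\le1$ multiplies $\det A_j$ by $1+\omega^2\ge2^{\omega^2}$. In each round $\sum_i\lambda_i^2\le1$, so all eigenvalues of all $M$ matrices stay in $[1/4,\,1/4+T/\alpha^2]$. Taking logarithms of the determinants gives both claims. ∎

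*Proof of Lemma 14.* Let $b_t(\theta)=\langle x_t,\theta-\theta^*\rangle/\bar\sigma_t$. Then $\nu_t$ is proportional to
$$w_t(\theta)=\prod_{t'<t}\exp\Big(-\frac{b_{t'}(\theta)^2}4+\frac{b_{t'}(\theta)\,\eta_{t'}}{2\bar\sigma_{t'}}\Big).$$
By sub-Gaussianity, the factor of round $t$ has expectation at most $e^{-b_t(\theta)^2/8}$ given $x_t$.

Now condition on the virtual steps of round $t$, but not on its signs. We have
$$b_t=\frac{3\sum_ia_i+\sum_i\xi_ia_i}{\sum_i(3+\xi_i)\lambda_i},$$
and the denominator lies in $[2,4]$. Since $\mathbb E(\sum_i\xi_ia_i)^4\le3S_t^2$, the Paley–Zygmund inequality gives $|\sum_i\xi_ia_i|\ge\sqrt{S_t}/2$ with probability at least $3/16$. By symmetry, with probability at least $3/32$ this happens with no cancellation against $3\sum_ia_i$, and then $|b_t|\ge\sqrt{S_t}/8$. Therefore
$$\mathbb E\Big[\frac{w_{t+1}(\theta)}{w_t(\theta)}\,\Big|\,\text{past and virtual steps}\Big]\le1-\tfrac3{32}\big(1-e^{-S_t(\theta)/512}\big)\le1-c_0\phi_t(\theta).\tag{8}$$

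Let $\theta^\circ\in\Theta$ be nearest to $\theta^*$, so that $b_t(\theta^\circ)^2\le1/T$. Then $\mathbb E\log w_{T+1}(\theta^\circ)\ge-1/4$ and $\mathbb E[1/w_t(\theta^\circ)]\le e^{3/8}\le2$.

Put $W_t=\sum_\theta w_t(\theta)$, so that $W_1=|\Theta|$. By (8) and Jensen's inequality, $\mathbb E\log(W_{t+1}/W_t)\le-c_0\mathbb EI_t$. Summing over $t$ gives $c_0\mathbb E\sum_tI_t\le\log|\Theta|+1/4\le c_0H$.

Also by (8), each $w_t(\theta)e^{c_0\Phi_t(\theta)}$ is a supermartingale that starts at $1$. Two applications of Markov's inequality show that, with probability at least $1-2/T$,
$$\mathbb E_{\nu_t}e^{c_0\Phi_t}\le\frac{\sum_\theta w_t(\theta)e^{c_0\Phi_t(\theta)}}{w_t(\theta^\circ)}\le T|\Theta|\cdot2T=e^{c_0H}.$$
By Jensen's inequality, this implies $\mathcal E_t$. ∎

### F.3 Single-Round Regret

*Proof of Lemma 15.* Let $x_t^*$ be optimal in $\mathcal X_t$. Define
$$\hat f=\max_{u\in\mathcal X_t}\hat\mu_t(u),\qquad P_t=\big(\langle x_t^*,\theta^*\rangle-\hat f\big)_+,\qquad G_t=\sum_i\lambda_i\operatorname{gap}_t(u_i),$$
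$$B_t=\sum_i\lambda_i\|u_i\|_{A_{(i)}^{-1}}=\bar\sigma_t(N_t+\omega_t).$$
The weight of $u_i$ in $x_t$ is at most $2\lambda_i$, so $\operatorname{gap}_t(x_t)\le2G_t$. The quantity $P_t$ is determined before $j$ is drawn.

Call the round *calm* if $I_t\le1/4$ and $\bar\sigma_tN_t\le1$. In a calm round, $\nu_t(S_t\ge1)\le1/4$. In any other round, both $G_t$ and $P_t$ are at most $2\le8Y_t$.

*Step 1: $G_t\le P_t+8Y_t$.* We may assume that the round is calm. The number $\hat a_i=\lambda_i(\hat\mu_t(u_i)-\langle u_i,\theta^*\rangle)/\bar\sigma_t$ is a median of $a_i$ under $\nu_t$. So the event $\{|a_i|\ge|\hat a_i|,\ S_t<1\}$ has mass at least $1/4$. Summing over $i$,
$$\sum_i\hat a_i^2\le4\,\mathbb E_{\nu_t}\big[S_t\mathbf 1\{S_t<1\}\big]\le4I_t .$$
Hence $\sum_i\hat a_i\le2\sqrt{(N_t+1)I_t}\le N_t+2\sqrt{I_t}$. The choice of $u_i$ gives $\hat f-\hat\mu_t(u_i)\le2\|u_i\|_{A_{(i)}^{-1}}$. Therefore
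$$G_t\le P_t+2B_t+\bar\sigma_t\sum_i\hat a_i\le P_t+3Y_t .$$

*Step 2: on $\mathcal E_t$, at least half of the values of $j$ give $P_t\le8Y_t$.* Call $j$ *spoiled for* $\theta$ if $\|\theta-\theta^*\|_{A_j}^2>2$ at the start of the round. The initial matrix contributes at most $1$ to this quantity. So, if $j$ is spoiled, the values $S_{t'}(\theta)$ of the earlier rounds that used $j$ sum to more than $1$, and their values $\phi_{t'}(\theta)$ sum to at least $1$. Thus at most $\Phi_t(\theta)$ indices are spoiled for $\theta$.

On $\mathcal E_t$, the average over $j$ of $\nu_t(j\text{ is spoiled})$ is at most $H/M\le1/16$. So this mass is at most $1/8$ for at least half of the indices. Suppose that such a $j$ is drawn. Again we may assume that the round is calm.

The set $\{\theta:\langle x_t^*,\theta\rangle\le\hat\mu_t(x_t^*)\}$ has mass at least $\frac12>\frac18+\frac14$. It therefore contains a $\theta$ for which $j$ is not spoiled and $S_t(\theta)<1$. This $\theta$ satisfies $\|\theta-\theta^*\|_{A_{(i)}}^2\le3$ at every step $i$. Consequently,
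$$\langle x_t^*,\theta^*\rangle\le\hat\mu_t(x_t^*)+2\|x_t^*\|_{A_{(i)}^{-1}}\le\hat\mu_t(u_i)+2\|u_i\|_{A_{(i)}^{-1}}\le\hat f+2\|u_i\|_{A_{(i)}^{-1}} .$$
Averaging with weights $\lambda_i$ gives $P_t\le2B_t\le2Y_t$.

*Step 3.* By Step 2, on $\mathcal E_t$ the value $P_t$ is at most $16$ times the average of $Y_t$ over $j$. Lemma 14 then gives $\mathbb EP_t\le16\,\mathbb EY_t+4/T$. With Step 1,
$$\mathbb E\operatorname{gap}_t(x_t)\le2\,\mathbb EG_t\le48\,\mathbb EY_t+8/T.\qquad∎$$

## G Auxiliary Lemma

The next fact is known (Hazan & Karnin, 2016; Bhaskara et al., 2023). We include the exchange argument for completeness.

**Lemma 16 (Volumetric Spanner).** *For every nonempty compact $K\subset\mathbb R^d$ and every $m\ge2d$, there is a matrix $U\in\mathbb R^{m\times d}$ with rows in $K$ that satisfies (1).*

*Proof.* The case $K=\{0\}$ is trivial. Otherwise, work in the span of $K$. Choose $u_1,\dots,u_m\in K$, with repetitions allowed, to maximize $\det A$, where $A=\sum_iu_iu_i^{\mathsf T}$. Since $\sum_i\|u_i\|_{A^{-1}}^2\le d$, some $u=u_i$ has $\|u\|_{A^{-1}}^2\le1/2$. Replacing $u$ by $z\in K$ multiplies the determinant by
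$$(1-\|u\|_{A^{-1}}^2)(1+\|z\|_{A^{-1}}^2)+(u^{\mathsf T}A^{-1}z)^2 .$$
By maximality, this factor is at most $1$, so $\|z\|_{A^{-1}}\le1$. Let $U$ have rows $u_i$. Then $A=U^{\mathsf T}U$, and Cauchy–Schwarz gives (1). ∎
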